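\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}

\title[The Brock--Mirman Theorem under Risk Sensitivity]{When Does the Brock--Mirman Theorem Survive Risk Sensitive Preferences and Regime Switching?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the utility functions for which the one-sector optimal growth model with Markov regime switching remains globally stable under risk sensitive preferences. Fix any discount factor and any positive risk sensitivity. The non-trivial stationary distribution is unique for every admissible concave technology if and only if the inverse marginal utility has the form $a\lambda^{-1}+b\lambda^{-\eta}$. This class consists of the isoelastic utilities and their sup-convolutions with a logarithmic utility. For these utilities all optimal paths merge almost surely at a geometric rate, however small the shocks are, and with no density or monotonicity assumption on the shocks. For every other utility we construct a smooth, strictly concave technology with a poverty trap, which persists under perturbation of the production function. We also show that a single-regime economy can have arbitrarily many stationary distributions with disjoint supports.
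\end{abstract}

\maketitle

\noindent{\bf Key words:} Growth models, Risk sensitive preferences, Regime switching, Global stability, Turnpike, Poverty trap\\
{\bf AMSC:} 91B62, 91B55, 60J05, 90C40, 39B22

\section{Introduction}

\noindent The central theorem of stochastic growth theory, due to Brock and Mirman \cite{bm}, says that a concave one-sector economy forgets its initial wealth. The optimal income converges in law to a unique non-trivial stationary distribution. No particular form of the utility function is needed, and the shocks may be very small. In this paper we ask whether the theorem remains true for an agent with the risk sensitive preferences of \cite{hs}, in the regime switching model of Goswami, Rana and Siu \cite{grs}.\\

\noindent Under expected utility the theorem has been extended to positively correlated shocks in \cite{dm,hp}, to non-monotone Markov shocks in \cite{fstw}, and to unbounded shocks in \cite{ns,kami}. For risk sensitive preferences, B\"auerle and Ja\'skiewicz \cite{bj} obtained the Bellman equation, the Euler equation and at least one stationary distribution when shocks are i.i.d. These results were extended to regime switching in \cite{grs}. Both papers name global stability as an aim, but their theorems give existence only. Recently Ma, Stachurski and Wu \cite{msw} proved global stability for a risk sensitive income fluctuation problem. There convergence comes from returns to a binding borrowing constraint, which has no counterpart in the growth model.\\

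\noindent The obstacle lies in the Euler equation. The classical argument compares the Euler equations of a rich and a poor agent, which involve the same probability measure. A risk sensitive agent uses a worst-case measure that depends on her wealth, so the two agents act as if they held different beliefs.\\

\noindent We show that this can destroy the theorem, and we determine exactly for which utilities it does (Theorem \ref{main}). Global stability holds for all admissible technologies if and only if
$$(u')^{-1}(\lambda)=a\lambda^{-1}+b\lambda^{-\eta},\qquad a,b\ge0,\quad \eta>0.$$
Among the utilities allowed in \cite{bj,grs}, these are just the powers $kc^\sigma$, $0<\sigma<1$. The logarithm, used in \cite{tal}, and the negative powers also qualify. Every utility outside the class, for instance $c^{1/3}+c^{2/3}$, admits a poverty trap at every positive level of risk sensitivity. Familiar sources of traps in optimal growth are non-concave production \cite{dn} and variable impatience \cite{bk}. Neither is present here. To our knowledge both directions of the characterization are new.\\

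\noindent Sufficiency rests on a maximum principle for pairs of optimal paths. It compares the difference of two values with its two tangent approximations, and this comparison works under two different worst-case measures. For necessity we attach a family of plane curves to the utility. The curves are all straight only for the class above, and any curve that is not straight yields an economy with a trap.\\

\noindent The paper is arranged as follows. Section 2 describes the model, and Section 3 states the main theorem. The maximum principle is proved in Section 4, and convergence is deduced from it in Section 5. Traps are constructed in Section 6. Section 7 gives two examples and Section 8 lists remaining questions. The Appendix treats the optimization problem for utilities that are unbounded below.

\section{The Growth and Consumption Model}

\noindent At time $k=0,1,\dots$ the agent observes her income $x_k$ and the regime $\theta_k$. She invests $y_k\in[0,x_k]$, consumes $c_k=x_k-y_k$, and next receives
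$$x_{k+1}=f(\theta_k,y_k,\xi_k).$$
Here $(\theta_k)$ is a Markov chain on a finite set $\cS$ with transition matrix $p$. The shocks $\xi_k$ are i.i.d., independent of $(\theta_k)$, with law $\nu$ on a Borel set $Z\subset[0,\infty)$. We write $E_\theta$ for expectation over an independent pair $\xi\sim\nu$, $\theta'\sim p_{\theta\,\cdot}$, and we put $\cX=(0,\infty)\times\cS$. Derivatives of $f$ and of value functions are taken in the investment or income variable. The following is assumed throughout.
\begin{enumerate}
\item[(U)] The utility $u:(0,\infty)\to\mathbb R$ is increasing, strictly concave and continuously differentiable, and $u'(0+)=\infty$.
\end{enumerate}
We set $u(0)=u(0+)$ and normalize $u(0)=0$ when this limit is finite. The inverse of $u'$ is denoted by $I$. It is defined on $(\lambda_\infty,\infty)$, where $\lambda_\infty=u'(\infty)\ge0$, and $I(\infty)=0$.

An economy $(\cS,p,\nu,f)$ is called \emph{admissible} if it has the following properties.
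\begin{enumerate}
\item[(F)] Each $f(\theta,\cdot,z)$ is continuous, concave and non-decreasing on $[0,\infty)$, vanishes at $0$, and is positive and continuously differentiable on $(0,\infty)$. Also $f$ is Borel in $z$.
\item[(D1)] $\lim_{y\downarrow0}\max_\theta E_\theta[1/(\beta f'(\theta,y,\xi))]<1$, where $\beta\in(0,1)$ is the discount factor.
\item[(D2)] $E_\theta f(\theta,y,\xi)\le\alpha_2y+C_2$ for all $y,\theta$, with some $\alpha_2\in(0,1)$ and $C_2>0$.
\item[(D3)] The matrix $p$ is irreducible.
\item[(D4)] In at least one regime $\theta$, the variable $f(\theta,y,\xi)$ is non-degenerate for every $y>0$.
\item[(B)] If $u(0)=-\infty$, then $\inf_{\theta,z}f(\theta,y,z)/y\to\infty$ as $y\downarrow0$, and $\sup_{\theta,z}f(\theta,M_0,z)\le M_0$ for some $M_0>0$.
\end{enumerate}
Up to null sets, (F) and (D1)--(D3) are the assumptions of \cite{grs}. Condition (D4) says only that there is some production risk. Condition (B) is void for the utilities considered in \cite{grs}.

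Fix the risk sensitivity $\gamma>0$. For a function $X$ of $(\xi,\theta')$ put $\rho_\theta(X)=-\gamma^{-1}\ln E_\theta e^{-\gamma X}$. This functional is monotone and concave, and it commutes with the addition of constants. If $Q$ has density proportional to $e^{-\gamma X}$, then Jensen's inequality gives
\begin{equation}\label{jensen}
\rho_\theta(X+Y)-\rho_\theta(X)=-\gamma^{-1}\ln E^Qe^{-\gamma Y}\le E^QY.
\end{equation}
The $n$-period utility of a policy is
$$J_n=u(c_0)+\beta\rho_{\theta_0}\Big(u(c_1)+\beta\rho_{\theta_1}\big(\cdots+\beta\rho_{\theta_{n-2}}(u(c_{n-1}))\big)\Big),$$
where each $\rho_{\theta_k}$ acts conditionally on the history up to time $k$. The value function $V(x,\theta)$ is the supremum of $J=\lim_nJ_n$ over all policies. Define
$$\wh v(y,\theta)=\rho_\theta\big(v(f(\theta,y,\xi),\theta')\big),\qquad
\mathcal Lv(x,\theta)=\sup_{0\le y\le x}\{u(x-y)+\beta\wh v(y,\theta)\}.$$

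\begin{pr}\label{dp}
In an admissible economy the following statements hold on $\cX$.
\begin{itemize}
\item[(a)] $V$ is finite and $V=\mathcal LV=\lim_n\mathcal L^n0$. The maximizer $\phi^*(x,\theta)$ is unique, lies in $(0,x)$, and is an optimal policy. Both $\phi^*$ and $c^*=x-\phi^*$ are continuous and non-decreasing in $x$.
\item[(b)] $V(\cdot,\theta)$ is strictly concave and continuously differentiable, with $V'=u'(c^*)$.
\item[(c)] Let $y=\phi^*(x,\theta)$ and $x'=f(\theta,y,\xi)$, and let $Q$ have density proportional to $e^{-\gamma V(x',\theta')}$. Then
\begin{equation}\label{euler}
V'(x,\theta)=\beta E^Q\big[V'(x',\theta')f'(\theta,y,\xi)\big].
\end{equation}
\end{itemize}
\end{pr}

\noindent For $u(0)=0$ this is \cite[Theorems 4.1 and 5.1, Lemmas 4.5, 5.3 and 5.4]{grs}. Those results need a weight $w$ that dominates a multiple of $u$ and grows in mean by a factor less than $1/\beta$ per period. By (D2), $w=R+x$ serves for large $R$. The case $u(0)=-\infty$ is proved in the Appendix.

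\section{The Stability Problem}

\noindent Put $T(x,\theta,z)=f(\theta,\phi^*(x,\theta),z)$. The optimal process $X_k=(x_k,\theta_k)$, with $x_{k+1}=T(x_k,\theta_k,\xi_k)$, is a Markov chain on $\cX$. Let $P$ be its kernel. Since $T$ is continuous and non-decreasing in $x$, the kernel is Feller and preserves functions that are non-decreasing in $x$. A stationary distribution always means one on $\cX$, so zero income is excluded.

We call the economy \emph{globally stable} if it has exactly one stationary distribution $\mu$ and there is $q\in(0,1)$ with the following two properties.
\begin{enumerate}
\item[(S1)] Any two optimal paths driven by the same regimes and shocks satisfy $|x_k-\wt x_k|=O(q^k)$ almost surely.
\item[(S2)] If $p$ is aperiodic, then from every initial state
$$\sup_{v,\theta}\big|\mathbb P(x_k>v,\ \theta_k=\theta)-\mu((v,\infty)\times\{\theta\})\big|=O(q^k).$$
\end{enumerate}

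\begin{thm}\label{main}
Fix $\beta\in(0,1)$, $\gamma>0$ and a utility $u$ satisfying (U). The following are equivalent.
\begin{itemize}
\item[(a)] There are $a,b\ge0$, not both zero, and $\eta>0$ such that
\begin{equation}\label{U*}
I(\lambda)=a\lambda^{-1}+b\lambda^{-\eta}\quad\text{for all }\lambda>0.\tag{U$^*$}
\end{equation}
\item[(b)] Every admissible economy is globally stable.
\item[(c)] Every admissible economy has at most one stationary distribution.
\end{itemize}
\end{thm}

\noindent Theorems \ref{notrap} and \ref{stable} below give (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is trivial, and Theorem \ref{traps} gives (c)$\Rightarrow$(a).

\begin{rmk}\label{family}
Under \eqref{U*}, $u(0)$ is finite exactly when $a=0$ and $\eta>1$. Then $u(c)=kc^\sigma$ with $\sigma=1-1/\eta$. When $a,b>0$, we have $u(c)=\max_{c_1+c_2=c}\{a\ln c_1+u_0(c_2)\}$ with $u_0$ isoelastic. Note that condition (a) involves neither $\beta$ nor $\gamma$.
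\end{rmk}

\noindent Two notions are used in all the proofs. A \emph{trap} is a pair of functions $\ell,h:\cS\to(0,\infty)$ with $\ell\le h$ such that
$$T(\ell(\theta),\theta,\xi)\le\ell(\theta')\quad\text{and}\quad T(h(\theta),\theta,\xi)\ge h(\theta')\qquad\text{a.s., whenever }p_{\theta\theta'}>0.$$
By monotonicity, an income below $\ell$ stays below $\ell$ forever, and an income above $h$ stays above $h$. Next, for $r\in(0,1]$ and $\lambda>\lambda_\infty/r$, put
\begin{equation}\label{kd}
\kappa_r(\lambda)=\lambda\big(I(r\lambda)-I(\lambda)\big),\qquad \delta_r(\lambda)=u(I(r\lambda))-u(I(\lambda)).
\end{equation}
Thus $\delta_r(\lambda)$ is the utility gained when marginal utility falls from $\lambda$ to $r\lambda$, and $\kappa_r(\lambda)$ is the tangent approximation of that gain.

\section{A Maximum Principle for Pairs of Optimal Paths}

\noindent This section proves the following theorem.

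\begin{thm}\label{notrap}
Under \eqref{U*}, no admissible economy has a trap.
\end{thm}

\noindent For a triple $(x,\wt x,\theta)$ with $0<x\le\wt x$, write
$$\lambda=V'(x,\theta),\quad r=V'(\wt x,\theta)/\lambda,\quad B=\lambda(\wt x-x),\quad A=rB,\quad D=V(\wt x,\theta)-V(x,\theta).$$
By concavity $0\le A\le D\le B$. The \emph{successor} of the triple is $(x',\wt x',\theta')$, where $x'=T(x,\theta,\xi)$ and $\wt x'=T(\wt x,\theta,\xi)$. The values of $A,B,D$ at the successor are written $A',B',D'$. Let $Q$ and $\wt Q$ be the measures in \eqref{euler} at $(x,\theta)$ and $(\wt x,\theta)$. Both are equivalent to the law of $(\xi,\theta')$. The first two lemmas hold for every utility.

\begin{lem}\label{pair}
We have
\begin{gather*}
B\ge\kappa_r(\lambda)+\beta E^QB',\qquad D\le\delta_r(\lambda)+\beta E^QD',\\
A\le r\kappa_r(\lambda)+\beta E^{\wt Q}A',\qquad D\ge\delta_r(\lambda)+\beta E^{\wt Q}D',
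\end{gather*}
and all four expectations are finite.
\end{lem}
\begin{proof}
Let $y\le\wt y$ be the two optimal investments. The two consumptions are $I(\lambda)$ and $I(r\lambda)$, so
$$B=\kappa_r(\lambda)+\lambda(\wt y-y),\qquad A=r\kappa_r(\lambda)+r\lambda(\wt y-y).$$
Concavity of $f$ gives $f'(\theta,\wt y,\xi)(\wt y-y)\le\wt x'-x'\le f'(\theta,y,\xi)(\wt y-y)$. Multiplying \eqref{euler} at $x$ and at $\wt x$ by $\wt y-y$ yields the bounds on $B$ and $A$. Next, $D=\delta_r(\lambda)+\beta(\wh V(\wt y,\theta)-\wh V(y,\theta))$. Applying \eqref{jensen} with $X=V(x',\theta')$, $Y=D'$, and then with $X=V(\wt x',\theta')$, $Y=-D'$, yields the bounds on $D$. Finiteness follows from the first and last inequalities, since $0\le A'\le D'\le B'$.
\end{proof}

\begin{lem}\label{riskless}
No optimal path satisfies $x_k=\chi(\theta_k)$ a.s.\ for all $k$, with a fixed $\chi:\cS\to(0,\infty)$. Consequently every trap has $\ell(\theta)<h(\theta)$ for all $\theta$.
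\end{lem}
\begin{proof}
By (D3), such a path visits the regime $\theta$ of (D4) with positive probability. Since $\xi$ and $\theta'$ are independent, $T(\chi(\theta),\theta,\xi)$ is then degenerate, contrary to (D4). If $\ell(\theta)=h(\theta)$ for some $\theta$, the path starting at $(\ell(\theta),\theta)$ satisfies $h(\theta_k)\le x_k\le\ell(\theta_k)$, and so is of the excluded kind.
\end{proof}

\noindent Now assume \eqref{U*}. Put $m(1)=1$ and
$$m(s)=\frac{\int_s^1t^{-\eta}\,dt}{\int_s^1t^{-\eta-1}\,dt}\quad(0<s<1),\qquad n(s)=a\Big[\ln\frac1s-m(s)\Big(\frac1s-1\Big)\Big]\quad(0<s\le1).$$
The number $m(s)$ is the mean of the density proportional to $t^{-\eta-1}$ on $[s,1]$, and $m(s)/s$ is the corresponding mean on $[1,1/s]$. Hence $m$ is continuous and increasing, $s<m(s)<1$ for $s<1$, and $m(s)/s$ is decreasing. If $\eta>1$, then $m(s)/s<\eta/(\eta-1)$.

\begin{lem}\label{flow}
If $0<r\le s\le1$ and $\lambda>0$, then
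$$\frac{m(s)}s\,r\kappa_r(\lambda)+n(s)\ \le\ \delta_r(\lambda)\ \le\ m(s)\kappa_r(\lambda)+n(s).$$
\end{lem}
\begin{proof}
Let $\omega=b\lambda^{1-\eta}(r^{-\eta}-1)\ge0$. Since $\delta_r(\lambda)=-\int_{r\lambda}^\lambda tI'(t)\,dt$, we have
$$\kappa_r(\lambda)=a(1/r-1)+\omega,\qquad\delta_r(\lambda)=a\ln(1/r)+m(r)\omega.$$
Therefore
\begin{align*}
m(s)\kappa_r+n(s)-\delta_r&=\big(m(s)-m(r)\big)\omega+a\Big[\frac{m(s)}s\Big(\frac sr-1\Big)-\ln\frac sr\Big],\\
\delta_r-\frac{m(s)}sr\kappa_r-n(s)&=r\Big(\frac{m(r)}r-\frac{m(s)}s\Big)\omega+a\Big[\ln\frac sr-m(s)\Big(1-\frac rs\Big)\Big].
\end{align*}
Every term is non-negative, because $s\le m(s)\le1$ and $1-r/s\le\ln(s/r)\le s/r-1$.
\end{proof}

\begin{lem}\label{elastic}
If $u(c)=kc^\sigma$ with $0<\sigma<1$, then $xV'(x,\theta)\le\sigma V(x,\theta)$.
\end{lem}
\begin{proof}
Fix $t\in(0,1)$. Suppose $v\ge0$ is non-decreasing in $x$ and $v(tx,\theta)\ge t^\sigma v(x,\theta)$ everywhere. By concavity, $f(\theta,ty,z)\ge tf(\theta,y,z)$ and $\rho_\theta(t^\sigma X)\ge t^\sigma\rho_\theta(X)$. So $\wh v$, and then $\mathcal Lv$, inherit these properties. Starting from $v=0$ we get $V(tx,\theta)\ge t^\sigma V(x,\theta)$. Now differentiate at $t=1$ from the left.
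\end{proof}

\begin{proof}[Proof of Theorem \ref{notrap}]
Suppose that $(\ell,h)$ is a trap. Let $K$ be the set of triples with $0<x\le\ell(\theta)$ and $\wt x\ge h(\theta)$. If $u(0)=-\infty$, we also require $\wt x\le M$, for a fixed $M>\max(M_0,\max h)$. The successor of a triple in $K$ lies in $K$ almost surely. The maximum $r_0$ of $r$ on $K$ is attained at some $(\ell(\theta),h(\theta),\theta)$. By Lemma \ref{riskless} and strict concavity, $0<r_0<1$.

For $s\in(0,1]$ define on $K$
$$G_s=m(s)B-D+\frac{n(s)}{1-\beta},\qquad \wt G_s=D-\frac{m(s)}sA-\frac{n(s)}{1-\beta}.$$
Consider the set of $s$ for which both functions are non-negative on $K$. It is closed in $(0,1]$ and contains $1$. It is contained in $[r_0,1]$, because $G_s+\wt G_s=m(s)B(1-r/s)$. Let $s^*\ge r_0$ be its least element.\\

\noindent{\bf Step 1: monotonicity.} We have $r_0<m(s^*)$ and $r_0m(s^*)<s^*$, whether $s^*<1$ or $s^*=1$. These inequalities persist for $s$ in a compact neighbourhood $\mathcal N$ of $s^*$ in $(0,1]$. For such $s$, on $K$,
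\begin{equation}\label{mono}
\frac{\partial G_s}{\partial\wt x}=\lambda\big(m(s)-r\big)>0,\qquad
\frac{\partial\wt G_s}{\partial x}=-\lambda\Big(1-\frac{rm(s)}s\Big)<0.
\end{equation}
Hence non-negativity of $G_s$ need only be checked on $\{\wt x=h(\theta)\}$, and that of $\wt G_s$ on $\{x=\ell(\theta)\}$.\\

\noindent{\bf Step 2: one of $G_{s^*}$, $\wt G_{s^*}$ has a zero in $K$.} Let $\wt x=h(\theta)$ and $x\downarrow0$. Then $\lambda\ge u'(x)\to\infty$, so $B\to\infty$. For $x<\varepsilon<h(\theta)$ we have $D\le\lambda\varepsilon+V(h(\theta),\theta)-V(\varepsilon,\theta)$, whence $D/B\to0$. So $G_s>0$ for small $x$, uniformly in $s\in\mathcal N$.

If $\wt x$ is unbounded on $K$, then $u(c)=kc^\sigma$ by Remark \ref{family}. Let $x=\ell(\theta)$ and $\wt x\to\infty$. Then $D\to\infty$, since $V\ge u$, and $\limsup A/D\le\sigma$ by Lemma \ref{elastic}. As $\max_{\mathcal N}m(s)/s<1/\sigma$, we get $\wt G_s>0$ for large $\wt x$, uniformly in $s\in\mathcal N$.

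Thus, for $s\in\mathcal N$, non-negativity need only be checked on a fixed compact subset of $K$. If neither function vanished at $s^*$, both would remain non-negative for some $s<s^*$. This contradicts the choice of $s^*$.\\

\noindent{\bf Step 3: zeros propagate.} Since $r\le s^*$ on $K$, Lemmas \ref{pair} and \ref{flow} give
$$G_{s^*}(x,\wt x,\theta)\ge\beta E^QG_{s^*}(x',\wt x',\theta'),\qquad
\wt G_{s^*}(x,\wt x,\theta)\ge\beta E^{\wt Q}\wt G_{s^*}(x',\wt x',\theta').$$
Both functions are non-negative. So the successor of a zero of either function is almost surely a zero of the same function. By \eqref{mono}, every zero of $G_{s^*}$ has $\wt x=h(\theta)$, and every zero of $\wt G_{s^*}$ has $x=\ell(\theta)$. Starting from the zero found in Step 2, we obtain either $\wt x_k=h(\theta_k)$ a.s.\ for all $k$, or $x_k=\ell(\theta_k)$ a.s.\ for all $k$. Both contradict Lemma \ref{riskless}.
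\end{proof}

\begin{rmk}\label{eu}
Under expected utility ($\gamma=0$) there is no trap for any $u$, by the classical comparison of Euler equations. Take a triple $(\ell(\theta),h(\theta),\theta)$ at which $r=r_0$. Then
$$V'(\wt x',\theta')\le V'(h(\theta'),\theta')\le r_0V'(\ell(\theta'),\theta')\le r_0V'(x',\theta').$$
Also $f'(\theta,\wt y,\xi)\le f'(\theta,y,\xi)$, and the latter is positive because $x'<\wt x'$. Since now $Q=\wt Q$, \eqref{euler} forces equality throughout. So $x'=\ell(\theta')$, and $r_0$ is attained at $\theta'$ too. Iteration contradicts Lemma \ref{riskless}. The traps constructed below are therefore caused by risk sensitivity.
\end{rmk}

\section{Stationary Distribution and the Turnpike Property}

\noindent We now show that traps are the only obstruction to stability.

\begin{thm}\label{stable}
Assume that $u(0)=0$ or that \eqref{U*} holds. An admissible economy is globally stable if and only if it has no trap.
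\end{thm}

\noindent The proof uses the order reversal of independent copies, as in \cite{ks}, and a weighted estimate in the manner of \cite{hm}. The hypothesis on $u$ is in force throughout this section.

\begin{lem}\label{drift}
There is a continuous $W:\cX\to\mathbb R$ with compact sublevel sets such that $W(x,\theta)\ge1+x$ and $PW\le\alpha W+C$, for some $\alpha\in(0,1)$ and $C>0$.
\end{lem}
\begin{proof}
By (D2), we can take $W=1+x+W_1$ for any continuous $W_1\ge0$ that tends to infinity as $x\downarrow0$ and satisfies a drift inequality of the stated form. If $u(0)=0$, this inequality for $W_1=(V'e^{-\gamma V})^{1/2}$ is \cite[Lemma 6.1]{grs}.

Let $u(0)=-\infty$ and assume \eqref{U*}. Then $V(0+,\theta)=-\infty$, and we take $W_1=e^{-\gamma V}$. From \eqref{U*} we have $u'(x/2)\le C_1u'(2x)$ with $C_1=4^{1/\min(1,\eta)}$. Moreover $xu'(2x)$ is bounded away from zero near $0$, because $a>0$ or $\eta\le1$. Put $t=\beta/(2C_1)$. By (B), $f(\theta,tx,z)\ge3x$ for small $x$. Investing $tx$ in every period then shows that $(1-\beta)V(x,\theta)\ge(1-\beta)u((1-t)x)+\beta u(2x)$. Hence
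\begin{align*}
\beta\big(\wh V(\phi^*(x,\theta),\theta)-V(x,\theta)\big)&=(1-\beta)V(x,\theta)-u(c^*(x,\theta))\\
&\ge\beta\big[u(2x)-u(x)\big]-\big[u(x)-u((1-t)x)\big]\\
&\ge\beta xu'(2x)-txu'(x/2)\ \ge\ \tfrac12\beta xu'(2x).
\end{align*}
Since $PW_1=e^{-\gamma\wh V(\phi^*,\theta)}$, we get $PW_1\le\alpha_1W_1$ with some $\alpha_1<1$, for $x$ in some interval $(0,\underline x]$. For $x\ge\underline x$ the function $PW_1$ is bounded, being non-increasing in $x$.
\end{proof}

\noindent Iteration gives $P^kW\le\alpha^kW+\bar C$, where $\bar C=C/(1-\alpha)$. Let $X_k$ and $\wt X_k$ be \emph{independent} copies of the optimal process whose initial regimes lie in the same cyclic class of $p$. Their regimes then lie in a common class at all times. Put
$$\tau=\min\{k\ge0:\theta_k=\wt\theta_k,\ x_k\ge\wt x_k\}.$$

\begin{lem}\label{overtake}
Suppose there is no trap. For every $R$ there are $N\ge1$ and $\varepsilon>0$ such that $\mathbb P(\tau\le N)\ge\varepsilon$ whenever $W(X_0)+W(\wt X_0)\le R$.
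\end{lem}
\begin{proof}
Let $d$ be the period of $p$. Fix a regime $\theta^\circ$, with stationary probability $\pi^\circ$. Choose $0<x_*<x^*$ such that $W(x,\theta^\circ)>4(\bar C+1)/\pi^\circ$ for $x\notin[x_*,x^*]$. By Markov's inequality,
\begin{equation}\label{return}
\mathbb P(\theta_k=\theta^\circ,\ x_k\in[x_*,x^*])\ge\pi^\circ/4
\end{equation}
for all large $k$ in the residue class modulo $d$ at which $\theta^\circ$ can be visited, uniformly over $W(X_0)\le R$.

Let $\ell(\theta)$ be the supremum of all $v$ such that $\mathbb P_{(x_*,\theta^\circ)}(x_j>v,\theta_j=\theta)>0$ for some $j$. Let $h(\theta)$ be the infimum of all $v$ such that $\mathbb P_{(x^*,\theta^\circ)}(x_j<v,\theta_j=\theta)>0$ for some $j$. By (D3), $\ell>0$ and $h<\infty$. Suppose that $\ell\le h$. If $0<v<\ell(\theta)$ and $p_{\theta\theta'}>0$, the Markov property and monotonicity give $T(v,\theta,\xi)\le\ell(\theta')$ a.s. Let $v\uparrow\ell(\theta)$, and argue in the same way for $h$. This shows that $(\ell,h)$ is a trap, which is excluded.

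Hence there are $\theta$, $v$, $j$ and $\wt j$ with
$$\mathbb P_{(x_*,\theta^\circ)}(x_j>v,\theta_j=\theta)>0,\qquad \mathbb P_{(x^*,\theta^\circ)}(x_{\wt j}<v,\theta_{\wt j}=\theta)>0.$$
Necessarily $j\equiv\wt j$ modulo $d$. So we may choose $k$ and $\wt k$ as in \eqref{return}, depending only on $R$ and the cyclic class, with $k+j=\wt k+\wt j$. By monotonicity and independence, with probability bounded below, both copies are in regime $\theta$ at this time, the first above $v$ and the second below $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
A trap has $\ell<h$ by Lemma \ref{riskless}, and so contradicts (S1). Assume now that there is no trap. Apply Lemma \ref{overtake} with $R=4\bar C/(1-\alpha)$. Put $t=\varepsilon/(4\bar C)$ and $w_k=W(X_k)+W(\wt X_k)$. As $\mathbb Ew_N\le\alpha w_0+2\bar C$,
$$\mathbb E\big[(1+tw_N)1_{\{\tau>N\}}\big]\le
\begin{cases}1-\varepsilon/2+\alpha tw_0,& w_0\le R,\\ 1+\frac{1+\alpha}2\,tw_0,& w_0>R.\end{cases}$$
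Both bounds are at most $q_1(1+tw_0)$, for a constant $q_1<1$. By the Markov property, $\mathbb P(\tau>k)\le C'w_0q_2^k$ for some constants $C'$ and $q_2<1$.

Let $g:\cX\to[0,1]$ be non-decreasing in $x$. On $\{\tau\le k\}$ we have $P^{k-\tau}g(\wt X_\tau)\le P^{k-\tau}g(X_\tau)$. The strong Markov property therefore gives $P^kg(\wt X_0)-P^kg(X_0)\le\mathbb P(\tau>k)$. Interchanging the two copies, we get
\begin{equation}\label{rate}
|P^kg(\wt X_0)-P^kg(X_0)|\le C'\big(W(X_0)+W(\wt X_0)\big)q_2^k.
\end{equation}

The laws of $X_k$ are tight by Lemma \ref{drift}. Since $P$ is Feller, any weak limit point $\mu$ of their Ces\`aro averages is stationary, and $\mu(W)\le\bar C$. Two stationary distributions have the same regime marginal, so they can be coupled with equal regimes. By \eqref{rate} and bounded convergence they agree on all sets $(v,\infty)\times\{\theta\}$, and hence coincide. If $p$ is aperiodic, integrating \eqref{rate} over $\wt X_0\sim\mu$ gives (S2).

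Finally, drive two paths with $x_0\le\wt x_0$ by the same regimes and shocks. Then $x_k\le\wt x_k$ for all $k$. With $g(x)=x/(1+x)$, \eqref{rate} says that the non-negative variable $g(\wt x_k)-g(x_k)$ has mean $O(q_2^k)$. It is therefore a.s.\ $O(q_3^k)$ for any $q_3\in(q_2,1)$. Also $\wt x_k=O(k^2)$ a.s., since $\mathbb E\wt x_k$ is bounded. Now (S1) follows, for any $q\in(q_3,1)$, from $\wt x_k-x_k\le(1+\wt x_k)^2(g(\wt x_k)-g(x_k))$.
\end{proof}

\section{Poverty Traps}

\noindent This section proves that \eqref{U*} is necessary, in a form that is robust to perturbation.

\begin{thm}\label{traps}
Suppose that \eqref{U*} fails. Let $\beta\in(0,1)$, $\gamma>0$ and a non-degenerate law $\nu$ on $Z=[0,1]$ be given. There are an irreducible aperiodic matrix $p$ on eight regimes, concave functions $F_\theta$, and numbers $M,\varepsilon>0$ with the following properties.
\begin{itemize}
\item[(a)] Every admissible economy $(\cS,p,\nu,f)$ with $|f(\theta,y,z)-F_\theta(y)|\le\varepsilon$ for all $\theta$, $z$ and $y\le M$ has two compactly supported stationary distributions $\mu^-$ and $\mu^+$. In every regime the support of $\mu^-$ lies strictly below that of $\mu^+$.
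\item[(b)] These economies include ones of the form $f(\theta,y,z)=(1+\varepsilon'z)f_\theta(y)$, where $f_\theta$ is smooth on $(0,\infty)$, strictly concave and increasing, with $f_\theta'(0+)=\infty$ and $f_\theta'(\infty)=0$.
\end{itemize}
\end{thm}

\noindent The first lemma gives the geometric meaning of \eqref{U*}. Consider the plane curves $\Gamma_r=(\kappa_r,\delta_r)$ defined by \eqref{kd}.

\begin{lem}\label{line}
If the image of $\Gamma_r$ lies in a straight line for every $r\in(0,1)$, then \eqref{U*} holds.
\end{lem}
\begin{proof}
Put $N(\lambda)=\lambda I(\lambda)$. Since $I(\infty)=0$, telescoping gives
\begin{equation}\label{tele}
N(\lambda)=\sum_{j\ge1}r^j\kappa_r(\lambda/r^j),\qquad\lambda>\lambda_\infty.
\end{equation}
We claim that for every $r$ there is $(e_0,e_1)\ne(0,0)$ such that
\begin{equation}\label{relation}
e_0N(\lambda)+e_1N(r\lambda)\ \text{ is constant on }(\lambda_\infty/r,\infty).
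\end{equation}
If $\kappa_r$ or $\kappa_{r^2}$ is constant, then so is $N$, by \eqref{tele}. Otherwise the lines containing $\Gamma_r$ and $\Gamma_{r^2}$ have finite slopes $t_1$ and $t_2$. The identities
$$\delta_{r^2}(\lambda)=\delta_r(\lambda)+\delta_r(r\lambda),\qquad\kappa_{r^2}(\lambda)=\kappa_r(\lambda)+\kappa_r(r\lambda)/r$$
show that $(t_1-t_2)\kappa_r(\lambda)+(t_1-t_2/r)\kappa_r(r\lambda)$ is constant for $\lambda>\lambda_\infty/r^2$. Summing as in \eqref{tele} gives \eqref{relation}, unless $t_1=t_2=0$. In that remaining case $\delta_r$ is constant. Let $v(\lambda)=\max_c\{u(c)-\lambda c\}$, so that $v'=-I$, and put $w(\lambda)=v(r\lambda)-v(\lambda)$. Then $w-\lambda w'=\delta_r$ is constant, so $w$ is affine. Its slope $I(\lambda)-rI(r\lambda)$ tends to zero at infinity and hence vanishes. Thus $N(r\lambda)=N(\lambda)$, and the claim is proved.

Suppose that $\lambda_\infty>0$. Then $N(\lambda_\infty+)=\infty$. Letting $\lambda\downarrow\lambda_\infty/r$ in \eqref{relation} shows that $e_1=0$. So $N$ is constant on $(\lambda_\infty/r,\infty)$ for every $r<1$, which is impossible. Hence $\lambda_\infty=0$.

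If $N$ is constant, \eqref{U*} holds with $b=0$. Otherwise $e_1\neq0$, and
$$N(r\lambda)=g_1(r)N(\lambda)+g_0(r),\qquad\lambda>0,\ 0<r<1.$$
This is a classical functional equation \cite{acz}, and we recall its solution. Since $N$ is continuous and non-constant, $g_0$ and $g_1$ are uniquely determined and continuous, and $g_1\ne0$. They satisfy $g_1(rs)=g_1(r)g_1(s)$ and $g_0(rs)=g_1(r)g_0(s)+g_0(r)$. So $g_1(r)=r^k$ for some real $k$. If $k=0$, then $N=a+b\ln\lambda$ with $b\ne0$, which contradicts $N>0$. If $k\ne0$, symmetry in $r$ and $s$ gives $g_0=a(1-g_1)$, whence $N=a+b\lambda^k$. Positivity on $(0,\infty)$ forces $a\ge0$ and $b>0$, and $I(\infty)=0$ forces $k<1$. This is \eqref{U*} with $\eta=1-k$.
\end{proof}

\noindent The second lemma turns first order conditions for a technology with kinks into information about nearby admissible economies. Fix $\cS$, an irreducible $p$, and $\nu$. A \emph{reference plan} consists of a bounded function $F(\theta,y,z)\ge0$, continuous and concave in $y\ge0$ and Borel in $z$, together with investments $\bar y(\theta)>0$. We require that $\bar x(\theta,z)=F(\theta,\bar y(\theta),z)$ takes finitely many values and exceeds $\bar y(\theta')$ whenever $p_{\theta\theta'}>0$. The plan visits the finite set
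$$\Sigma=\{(\bar x(\theta,z),\theta'):z\in Z,\ p_{\theta\theta'}>0\}.$$
Write $\bar c\,'=\bar x(\theta,\xi)-\bar y(\theta')$ for its consumption in the next period. By the contraction principle there is a unique $U:\cS\to\mathbb R$ with $U(\theta)=\rho_\theta(u(\bar c\,')+\beta U(\theta'))$. Let $\bar Q_\theta$ have density proportional to $e^{-\gamma(u(\bar c\,')+\beta U(\theta'))}$, and define the concave function
$$\Psi_\theta(y)=\beta E^{\bar Q_\theta}\big[u'(\bar c\,')\big(F(\theta,y,\xi)-\bar x(\theta,\xi)\big)\big].$$
We call a state $(x,\theta)$ with $x>\bar y(\theta)$ \emph{supported} if $u'(x-\bar y(\theta))$ is a supergradient of $\Psi_\theta$ at $\bar y(\theta)$.

\begin{lem}\label{verify}
Suppose that all states in $\Sigma$ are supported, and let $M>\sup F$. Let $(\cS,p,\nu,f_n)$ be admissible economies with $\varepsilon_n:=\sup_{\theta,z,\,y\le M}|f_n-F|\to0$. If $(x,\theta)$ is supported, $x<M$ and $x_n\to x$, then $\phi_n^*(x_n,\theta)\to\bar y(\theta)$.
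\end{lem}
\begin{proof}
Take $n$ large, so that $f_n\le M$ for $y\le M$. The letter $C$ denotes constants independent of $n$. Let $e_n<\infty$ be the supremum of
$$V_n(v,\theta)-u(\bar c)-\beta U(\theta)-u'(\bar c)(v-\bar x)$$
over $0<v\le M$ and $(\bar x,\theta)\in\Sigma$, where $\bar c=\bar x-\bar y(\theta)$. By monotonicity of $\rho_\theta$ and \eqref{jensen},
\begin{equation}\label{upper}
\beta\wh V_n(y,\theta)\le\beta U(\theta)+\Psi_\theta(y)+\beta e_n+C\varepsilon_n,\qquad0<y\le M.
\end{equation}
For $(\bar x,\theta)\in\Sigma$ we have $\Psi_\theta(y)\le u'(\bar c)(y-\bar y(\theta))$ and $u(v-y)\le u(\bar c)+u'(\bar c)(v-y-\bar c)$. Inserting these bounds and \eqref{upper} in the Bellman equation gives $e_n\le\beta e_n+C\varepsilon_n$. So $e_n\le C\varepsilon_n$.

Next let $e_n'=\max_\theta\{U(\theta)-\wh V_n(\bar y(\theta),\theta)\}$. For large $n$ it is feasible to invest $\bar y(\theta')$ out of $f_n(\theta,\bar y(\theta),\xi)$. Hence
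$$V_n\big(f_n(\theta,\bar y(\theta),\xi),\theta'\big)\ge u(\bar c\,')+\beta U(\theta')-\beta e_n'-C\varepsilon_n.$$
Applying $\rho_\theta$ gives $e_n'\le\beta e'_n+C\varepsilon_n$, so $e_n'\le C\varepsilon_n$.

At $(x_n,\theta)$, the investment $y_n=\phi_n^*(x_n,\theta)$ is at least as good as $\bar y(\theta)$. The two estimates therefore give
$$u(x_n-y_n)+\Psi_\theta(y_n)\ge u(x_n-\bar y(\theta))-C\varepsilon_n.$$
Since $(x,\theta)$ is supported, $\bar y(\theta)$ is the unique maximizer of the strictly concave function $u(x-\cdot)+\Psi_\theta$, and the maximum is $u(x-\bar y(\theta))$. So every limit point of $(y_n)$ equals $\bar y(\theta)$.
\end{proof}

\noindent The idea of the construction is as follows. The economy repeatedly enters one of two branches, $H$ or $L$. Saving is more useful if $H$ comes next, but the welfare advantage of being rich is smaller in $H$. The worst-case measure of a rich agent therefore gives $H$ more weight than that of a poor agent does. So the rich agent is willing to save at a return which the poor agent rejects.

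\begin{proof}[Proof of Theorem \ref{traps}]
{\bf Step 1: two branches.} By Lemma \ref{line} there are $r\in(0,1)$ and a compact interval $J\subset(\lambda_\infty/r,\infty)$ such that $\Gamma_r(J)$ lies in no line. We drop the index $r$. By \cite[Theorem 4]{bjj}, the sum of two plane continua has non-empty interior if both contain the origin and they contain, respectively, two linearly independent vectors. After a translation this applies to $\Gamma(J)$ and $\beta\Gamma(J)$. So $\Gamma(J)+\beta\Gamma(J)$ contains a square $[\kappa^\circ-e,\kappa^\circ+e]\times[\delta^\circ-e,\delta^\circ+e]$ with $e>0$.

Let $\Lambda$ minimize $\kappa$ on $J$, so that $\kappa^\circ>(1+\beta)\kappa(\Lambda)$. Define positive numbers $B(0)$ and $d$ by
$$B(0)=\kappa(\Lambda)+\beta\Lambda d,\qquad\Lambda d=\kappa(\Lambda)+\beta\kappa^\circ+\beta^3B(0).$$
Then $(1-\beta^4)\Lambda d>(1+\beta+\beta^2+\beta^3)\kappa(\Lambda)$, that is,
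\begin{equation}\label{slack}
(1-\beta)\Lambda d>\kappa(\Lambda).
\end{equation}
Take $\cS=\{0,H_1,H_2,H_3,L_1,L_2,L_3,*\}$. Each regime $\theta\ne0$ has a single successor $\hat\theta$, given by
$$H_1\to H_2\to H_3\to0,\qquad *\to L_1\to L_2\to L_3\to0.$$
From $0$ the chain moves to $H_1$, $L_1$ and $*$ with probabilities $(1-\pi_*)\pi$, $(1-\pi_*)(1-\pi)$ and $\pi_*$. The numbers $\pi,\pi_*\in(0,1)$ are chosen in Step 3. The chain is irreducible. It is aperiodic because it has cycles of lengths $4$ and $5$, and this is the only purpose of $*$.

For small $t>0$ put $\lambda(0)=\lambda(*)=\Lambda$, $\lambda(H_1)=\Lambda+t$ and $\lambda(L_1)=\Lambda-t$. For $i\in\{H,L\}$ define $\kappa^i$ by
$$\lambda(i_1)d=\kappa(\lambda(i_1))+\beta\kappa^i+\beta^3B(0).$$
Then $\kappa^i\to\kappa^\circ$ as $t\to0$. So we can choose $\lambda(i_2),\lambda(i_3)\in J$ with
\begin{equation}\label{choice}
\Gamma(\lambda(H_2))+\beta\Gamma(\lambda(H_3))=(\kappa^H,\delta^\circ-e),\qquad
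\Gamma(\lambda(L_2))+\beta\Gamma(\lambda(L_3))=(\kappa^L,\delta^\circ+e).
\end{equation}
Define the consumptions of the poor and the rich agent by $c^-(\theta)=I(\lambda(\theta))$ and $c^+(\theta)=I(r\lambda(\theta))$, with the single exception
$$c^+(*)=I(\Lambda)+d-\beta(\Lambda-t)d/\Lambda.$$
By \eqref{slack}, $c^+(*)>I(r\Lambda)$. For $\theta\neq0$ define, working backwards from $B(0)$,
\begin{equation}\label{Brec}
B(\theta)=\lambda(\theta)\big(c^+(\theta)-c^-(\theta)\big)+\beta B(\hat\theta).
\end{equation}
Our choices give $B(\theta)=\lambda(\theta)d$ for $\theta\in\{H_1,L_1,*\}$.\\

\noindent{\bf Step 2: the technology.} Put $x^-(\theta)=I(\Lambda-t)+t$ for $\theta\in\{H_1,L_1,*\}$, and $x^-(\theta)=c^-(\theta)+t$ otherwise. Put $x^+=x^-+B/\lambda$ and $y^\pm=x^\pm-c^\pm$. Each of $x^\pm$ takes a common value at the three successors of $0$, which we denote by $x^\pm(\hat0)$. We have $y^-\ge t$, and $y^-\to0$ as $t\to0$. By \eqref{Brec} and the definition of $B(0)$,
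$$y^+(\theta)-y^-(\theta)=\beta B(\hat\theta)/\lambda(\theta)\quad(\theta\ne0),\qquad y^+(0)-y^-(0)=\beta d.$$
Let $F_\theta$ interpolate linearly between
$$(0,0),\qquad(y^-(\theta),x^-(\hat\theta)),\qquad(y^+(\theta),x^+(\hat\theta)),$$
and be constant afterwards. Its middle slope is $S(\theta)=\lambda(\theta)/(\beta\lambda(\hat\theta))$ for $\theta\ne0$, and $S(0)=1/\beta$. As $t\to0$, all $\lambda(\theta)$ remain in a compact subset of $(\lambda_\infty/r,\infty)$. So the middle slopes stay bounded, while the first slopes tend to infinity. Also set
$$\Delta^\pm=\sum_{j=1}^3\beta^{j-1}\big[u(c^\pm(H_j))-u(c^\pm(L_j))\big].$$
By \eqref{choice}, $\Delta^+-\Delta^-=\delta(\Lambda+t)-\delta(\Lambda-t)-2\beta e$. We fix $t<\Lambda/2$ so small that $\Delta^+<\Delta^-$ and the first slope of each $F_\theta$ exceeds $2S(\theta)$. Then the $F_\theta$ are concave, and $y^-$, $y^+$ define two reference plans for $F(\theta,y,z)=F_\theta(y)$. Fix $M>\max x^+$.\\

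\noindent{\bf Step 3: both plans are supported.} The state $(x^\pm(\theta),\theta)$ is supported exactly when
$$R^\pm(\theta):=\frac{u'(c^\pm(\theta))}{\beta E^{\bar Q^\pm_\theta}u'(c^\pm(\theta'))}$$
is a supergradient of $F_\theta$ at $y^\pm(\theta)$. For $\theta\ne0$ this holds, since $R^-(\theta)=S(\theta)$ and $0<R^+(\theta)\le S(\theta)$.

Consider $\theta=0$. Both branches return to $0$ after three periods, so
$$\frac{\bar Q_0^\pm(\theta'=H_1)}{\bar Q_0^\pm(\theta'=L_1)}=\frac\pi{1-\pi}\,e^{-\gamma\Delta^\pm}.$$
Choose $\pi$ by $\pi/(1-\pi)=e^{\gamma(\Delta^++\Delta^-)/2}$. Because $\gamma>0$ and $\Delta^+<\Delta^-$, these odds are less than one for the poor plan and greater than one for the rich plan. They do not depend on $\pi_*$. Moreover $\bar Q_0^\pm(\theta'=*)\to0$ as $\pi_*\to0$, since $|U^\pm|\le\max|u(c^\pm)|/(1-\beta)$. Recall that $\lambda(H_1)=\Lambda+t$ and $\lambda(L_1)=\Lambda-t$. For small $\pi_*>0$ we obtain
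$$\Lambda/2<E^{\bar Q_0^-}u'(c^-(\theta'))<\Lambda,\qquad E^{\bar Q_0^+}u'(c^+(\theta'))>r\Lambda.$$
Thus $0<R^+(0)<S(0)<R^-(0)<2S(0)$. So $R^\pm(0)$ lies in the \emph{interior} of the superdifferential of $F_0$ at $y^\pm(0)$. Consequently there are disjoint compact intervals $\mathcal N^\pm\subset(0,M)$, with $x^\pm(0)$ in their interiors, such that all states in $\mathcal N^\pm\times\{0\}$ are supported for the respective plans.\\

\noindent{\bf Step 4: conclusion.} Let $f_n\to F$ as in Lemma \ref{verify}, and start the optimal path of $f_n$ in $\mathcal N^\pm\times\{0\}$. It returns to regime $0$ within five periods. Apply the lemma once for each period. It shows that $x_k-x^\pm(\theta_k)\to0$ as $n\to\infty$, from $k=1$ up to and including the return. The convergence is uniform in the starting point and the shocks, because $\mathcal N^\pm$ is compact and the lemma allows arbitrary convergent sequences of incomes.

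The sequence $(f_n)$ was arbitrary. Hence, for small $\varepsilon$ and every economy in (a), each such excursion ends in $\mathcal N^\pm\times\{0\}$ and stays close to $x^\pm$ on the way. Paths from $\mathcal N^-$ and from $\mathcal N^+$ therefore remain forever in two compact subsets of $\cX$, the first strictly below the second in every regime. As $P$ is Feller, each set carries a stationary distribution. This proves (a).

For (b) take
\begin{equation}\label{smooth}
f_\theta(y)=\int F_\theta(sy)\psi(s)\,ds+\varepsilon'\sqrt y,
\end{equation}
where $\psi$ is a smooth probability density supported in $[1-\varepsilon',1+\varepsilon']$. The function $(1+\varepsilon'z)f_\theta(y)$ satisfies (F), (D1), (D2), (D4) and (B). It converges to $F_\theta$ uniformly for $y\le M$ and $z\in Z$ as $\varepsilon'\downarrow0$.
\end{proof}

\section{Two Examples}

\subsection{A parametric model}
Let $f(\theta,y,z)=y^{\omega(\theta)}z$ with $0<\omega(\theta)<1$ and $Z\subset(0,\infty)$, and let $p$ be irreducible. Suppose that $\xi$ is non-degenerate and that $\xi$ and $1/\xi$ have finite means. Conditions (D1) and (D2) are checked in \cite[Section 7.1]{grs}, and (F) and (D4) are clear. With $u(c)=c^\sigma$, the model studied numerically in \cite{grs} is therefore globally stable for all $\beta$ and $\gamma$. If $Z$ is a compact subset of $(0,\infty)$, then (B) holds, and the same is true for logarithmic and negative power utility.

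\subsection{A single regime}
Regime switching is what allows Theorem \ref{traps} to reach every utility outside \eqref{U*}. For suitable utilities, uniqueness fails already in the i.i.d.\ model of \cite{bj}.

\begin{pr}
Let $\beta\in(0,1)$, $\gamma>0$ and $N\ge2$. There are a utility satisfying (U) with $u(0)=0$, and an admissible single-regime economy $f(y,z)=zf_0(y)$ with $f_0$ smooth and strictly concave, which has at least $N$ stationary distributions with disjoint supports.
\end{pr}
\begin{proof}
Let $\nu$ be uniform on $Z=\{1,\zeta\}$, where $1<\zeta<1/\beta$. The tilted mean $\bar z(t)=E[\xi e^{-t\xi}]/E[e^{-t\xi}]$ is strictly decreasing in $t$. Fix $t_1>\dots>t_N>0$ and put $R_i=1/(\beta\bar z(t_i))>1$. Choose slopes
$$S_0>R_1>S_1>R_2>\dots>S_{N-1}>R_N>S_N=0.$$
Given $0=y_0<y_1<\dots<y_N$, let $F_0$ vanish at $0$, have slope $S_{i-1}$ on $[y_{i-1},y_i]$, and be constant after $y_N$. Since $S_{i-1}>1$, we can choose the $y_i$ successively so large that the intervals $C_i=[F_0(y_i)-y_i,\ \zeta F_0(y_i)-y_i]\subset(0,\infty)$ are disjoint and in increasing order. The numbers $\lambda_i=t_i/(\gamma F_0(y_i))$ decrease strictly.

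Consider the reference plan for $zF_0(y)$ that always invests $y_i$. An income $x\in y_i+C_i$ is supported if
$$\frac{u'(x-y_i)}{\beta E^{\bar Q}[\xi u'(\bar c\,')]}\in[S_i,S_{i-1}].$$
If $u'$ were equal to $\lambda_i$ on $C_i$, then $\bar Q$ would have density proportional to $e^{-t_i\xi}$, and this ratio would equal $R_i$. Choose $u$ satisfying (U), with $u(0)=0$ and with $u'$ uniformly close to $\lambda_i$ on each $C_i$. The ratio then lies in $(S_i,S_{i-1})$. So the intervals $y_i+C_i$ have disjoint compact neighbourhoods $\mathcal N_i$ that consist of supported incomes. Smooth $F_0$ as in \eqref{smooth}. By Lemma \ref{verify}, every $\mathcal N_i$ is invariant when $\varepsilon'$ is small, and so carries a stationary distribution.
\end{proof}

\section{Conclusion}

\noindent Under expected utility, concavity alone makes the long run independent of initial wealth. Under any positive risk sensitivity, it does so for all regime switching technologies exactly when \eqref{U*} holds. Some narrower questions are not settled here. Our traps use transition matrices with zero entries and production functions with sharply curved parts. The stable class of utilities may be larger if one allows only a single regime, only strictly positive transition matrices, or only Cobb--Douglas production. It would also be useful to weaken (B), and to treat the partially observed regimes proposed in \cite{grs}.

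\appendix
\section{}

\begin{proof}[Proof of Proposition \ref{dp} when $u(0)=-\infty$]
Fix $M\ge M_0$. By (B) and concavity, incomes in $[0,M]$ remain there. Adding a constant to $u$ changes each $J_n$ and $\mathcal L^n0$ by a constant, so we may assume $u(M)=0$. Then $J_n$ decreases in $n$, and $J$ exists in $[-\infty,0]$. On $(0,M]$ the functions $V_n=\mathcal L^n0$, $n\geq1$, are concave and non-decreasing in $x$, decrease in $n$, and satisfy $J_n\le V_n\le u$ for every policy.

By (B), $f(\theta,y,z)\ge2y$ for small $y$. Investing $y$ forever gives $V_n(x,\theta)\ge u(y)/(1-\beta)$ for $x\ge2y$. So $V_\infty=\lim V_n$ is finite and concave. As $M$ is arbitrary, the convergence is locally uniform on $(0,\infty)$. For fixed $x$,
$$u(x-y)+\beta\wh V_n(y,\theta)\le u(x-y)+\beta E_\theta u(f(\theta,y,\xi)),$$
and the right side tends to $-\infty$ at both ends of $(0,x)$. The maximization can thus be restricted to a compact subset of $(0,x)$ independent of $n$. On that set $f$ takes values in a compact subset of $(0,\infty)$, by (B). Passing to the limit gives $V_\infty=\mathcal LV_\infty$, with an interior maximizer $\phi^*$, which is unique because $u$ is strictly concave. Iterating this equation and using $V_\infty\le0$, we get $J_n\ge V_\infty$ under $\phi^*$. Hence $V=V_\infty$ and $\phi^*$ is optimal.

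By concavity, $u(x-y)$ has increasing differences in $(x,y)$, and $\wh V(x-c,\theta)$ has increasing differences in $(x,c)$. So the unique maximizers $\phi^*$ and $c^*$ are non-decreasing in $x$. Their sum is $x$, so both are continuous. This proves (a).

The differentiable function $u(\cdot-\phi^*(x,\theta))+\beta\wh V(\phi^*(x,\theta),\theta)$ touches the concave function $V(\cdot,\theta)$ from below at $x$. Therefore $V'=u'(c^*)$. Locally in $y>0$, both $V'(f(\theta,y,z),\theta')$ and $f'\le f/y$ are bounded uniformly in $z$. So $\wh V$ may be differentiated under the expectation, and the first order condition is \eqref{euler}.

It remains to prove strict concavity, which was not used in Lemma \ref{pair}. Suppose that $V'(x,\theta)=V'(\wt x,\theta)$ with $x<\wt x$. Then $r=1$ and $B=D$, and that lemma gives $E^Q(B'-D')\le0$. Hence $B'=D'$, and so $V'(x',\theta')=V'(\wt x',\theta')$ almost surely. By induction the optimal paths from $x$ and $\wt x$ have the same consumption at all times. Thus $V(x,\theta)=V(\wt x,\theta)$, contradicting $V'>0$.
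\end{proof}

\end{document}
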